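# The Critical Number of Switches for Piecewise Balanced Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise balanced reduction (PBR), proposed by Manucci and Unger, reduces a switched linear system using one pair of generalized Lyapunov equations (GLEs) per mode. Its error bound contains jump terms that are known only after a simulation. We determine how far it can be improved to an a priori bound in terms of the sum $\tau$ of the neglected singular values.

We assume exact positive definite Gramians, normalized inputs and outputs, GLE operators that are dissipative with margin $\alpha>0$, and mode differences whose symmetric parts have norm at most $\nu$. For two modes, let $z>1$ solve $(z-1)(z+4\nu)=4\alpha$. For every signal with $K<z$ switches, the worst-case $L_2$ error over this class is $\tau^{1-K/z}$, up to powers of $\log(1/\tau)$. For $K>z$ it is infinite, however small $\tau$ is. With three or more modes, two switches suffice to make it infinite. No single dwell time makes all reduced models from the class stable. The examples discard only one state, and their size is polylogarithmic in $1/\tau$.

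## 1. Introduction

This paper concerns switched linear systems (SLS)
$$
\dot x=A_{q(t)}x+B_{q(t)}u,\qquad x(0)=0,\qquad y=C_{q(t)}x, \tag{1.1}
$$
with state $x(t)\in\mathbb R^n$ and a right-continuous switching signal $q\colon[0,\infty)\to\{1,\dots,M\}$. Write $B=[B_1,\dots,B_M]$, $C=[C_1^T,\dots,C_M^T]^T$, $N_{ij}=A_i-A_j$, and
$$
\mathcal L_j(X)=A_jX+XA_j^T+\sum_{i=1}^M N_{ij}XN_{ij}^T .
$$
The PBR method of Manucci and Unger [1] solves, for each mode $j$, the GLEs
$$
\mathcal L_j(P_j)+BB^T=0,\qquad \mathcal L_j^*(Q_j)+C^TC=0. \tag{1.2}
$$
Balancing $P_j$ against $Q_j$ gives projection matrices $V_j,W_j\in\mathbb R^{n\times r}$. At a switch from mode $j$ to mode $i$, the reduced state is multiplied by $W_i^TV_j$. With $\Pi_j=V_jW_j^T$, the reduced-order model (ROM), embedded in $\mathbb R^n$, is
$$
\dot{\hat x}=\Pi_q(A_q\hat x+B_qu),\qquad \hat x(t_k^+)=\Pi_{q(t_k)}\hat x(t_k^-),\qquad \hat y=C_q\hat x, \tag{1.3}
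$$
where $\hat x(0)=0$ and $0<t_1<t_2<\cdots$ are the switching times.

For exact Gramians, the bound of [1, Thm. 4.3] has two parts: twice a sum $\tau$ of neglected singular values, and jump terms that depend on the trajectories. We ask whether a small $\tau$ alone forces a small error, and at what rate.

### 1.1. Main contributions

We use exact Gramians and work in the class $\mathcal C_M(\alpha,\nu)$ of Definition 2.1. Here $\alpha$ is a dissipativity margin for the $\mathcal L_j$, and $\nu$ bounds the symmetric parts of the $N_{ij}$. Let $z>1$ be defined by
$$
(z-1)(z+4\nu)=4\alpha. \tag{1.4}
$$

First, for two modes and $K<z$ switches, we prove an a priori bound of order $\tau^{1-K/z}\log^K(1/\tau)$; see Theorem 3.4. It does not depend on the dimension, the switching times, or the norms of the $A_j$.

Second, we show that this exponent is optimal for every such signal, and that for $K>z$ the error admits no bound in terms of $\tau,\alpha,\nu$ and $q$; see Theorem 4.1 and Corollary 4.2. For example, take $\alpha=1$ and $\nu=0$. The worst-case error is about $\tau^{0.61}$ for one switch, about $\tau^{0.22}$ for two, and unbounded for three. Every full-order model in the class has $L_2$ gain at most $2$, so PBR can be arbitrarily worse than the zero model.

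Third, for $M\ge3$ and any $\alpha,\nu$, no positive power of $\tau$ bounds the error after one switch, and two switches can make it unbounded. For every $M\ge2$ and every prescribed dwell time, the same construction gives an unstable ROM with arbitrarily small $\tau$.

### 1.2. Literature review and state of the art

The classical bound $2\tau$ holds under arbitrary switching if one pair of Gramians satisfies the Lyapunov inequalities of all modes [3]. The GLE Gramians of [2] need not satisfy them, which motivated PBR. Reducing the modes independently is known to be unreliable [4]. PBR instead uses Gramians that each encode all modes and have the same range [1, Rem. 4.5]. Proposition 3.1 quantifies the benefit of this choice.

Other balancing methods with varying projections have a priori bounds under additional hypotheses. These include a dwell time depending on the Gramians [5], matrix inequalities that couple the modes [6], and time-varying Lyapunov inequalities [7]. PBR imposes none of them. The recent application of PBR to optimal control [8] uses the a posteriori bound, and its uniform approximation result assumes that a bound by the neglected singular values holds. We know of no earlier sharp rate or lower bound for PBR.

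Two ingredients of the upper bound are borrowed. The stochastic interpretation of GLEs is described in [9], and Redmann [10] compares deterministic bilinear trajectories with the second moments it provides. The storage function in Lemma 3.3 is the one used in [7, 3, 1].

### 1.3. Organization of the manuscript

Section 2 defines the class of systems. Section 3 proves the upper bound and Section 4 the lower bound. The building block of the examples is constructed in Appendix A.

### 1.4. Notation

Unmarked norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and $\oplus$ forms block diagonal matrices. The standard basis of $\mathbb R^2$ is $\iota_1,\iota_2$.

The examples depend on a large integer $L$. We write $X\lesssim Y$ if $X\le L^cY$ (for symmetric matrices, $X\preceq L^cY$) for some fixed $c$ and all large $L$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$, and $\mathcal O(t)$ for a quantity of norm $\lesssim t$. The symbols $O$ and $\Theta$ have their usual meaning.

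## 2. Preliminaries

### 2.1. The class of systems and the worst-case error

**Definition 2.1.** Let $\alpha>0$ and $\nu\ge0$. The class $\mathcal C_M(\alpha,\nu)$ consists of the systems (1.1), of any dimensions, such that for all $i,j$
$$
\mathcal L_j(I)\preceq-2\alpha I,\qquad \mathcal L_j^*(I)\preceq-2\alpha I,\qquad \|N_{ij}+N_{ij}^T\|\le2\nu, \tag{2.1}
$$
and such that $\|B\|^2,\|C\|^2\le2\alpha$ and $P_j,Q_j\succ0$.

Condition (2.1) does not bound $\|A_j\|$. It holds, for instance, uniformly in the resolution for the convection–diffusion equation of Appendix A.

The maps $\mathrm e^{t\mathcal L_j}$ preserve semidefiniteness, since they propagate second moments of a linear Itô equation [9]. By (2.1), $\mathrm e^{t\mathcal L_j}(I)\preceq \mathrm e^{-2\alpha t}I$. Hence $-\mathcal L_j^{-1}=\int_0^\infty \mathrm e^{t\mathcal L_j}\,dt$ exists and preserves order. The same holds for $\mathcal L_j^*$, so $P_j,Q_j\preceq I$. Moreover, $A_j+A_j^T\preceq-2\alpha I$, so (1.1) has $L_2$ gain at most $\|B\|\|C\|/\alpha\le2$ for every $q$.

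Let $\sigma_1(j)\ge\dots\ge\sigma_n(j)$ be the square roots of the eigenvalues of $P_jQ_j$. An order $r$ is *admissible* if $\sigma_r(j)>\sigma_{r+1}(j)$ for all $j$. Then $\Pi_j$ is the spectral projector of $P_jQ_j$ for its $r$ largest eigenvalues.

Let $\tau$ be the maximum over $j$ of the sum of the distinct values among $\sigma_{r+1}(j),\dots,\sigma_n(j)$. Define
$$
\mathcal E_q=\sup_{u\ne0}\frac{\|y-\hat y\|_{L_2(0,\infty)}}{\|u\|_{L_2(0,\infty)}},\qquad 
\mathcal W_q(\varepsilon)=\sup\mathcal E_q .
$$
The second supremum is over all systems in $\mathcal C_M(\alpha,\nu)$ and all admissible orders with $\tau\le\varepsilon$.

### 2.2. Norms defined by the Gramians

Let $T_j$ balance mode $j$, so that $T_jP_jT_j^T=T_j^{-T}Q_jT_j^{-1}=\Sigma_j=\operatorname{diag}(\sigma_k(j))$. For $0\le\gamma\le1$, put
$$
\|x\|_{j,\gamma}=\|\Sigma_j^{\gamma-1/2}T_jx\|.
$$
Thus $\|x\|_{j,0}^2=x^TP_j^{-1}x\ge\|x\|^2$ and $\|x\|_{j,1}^2=x^TQ_jx$.

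By *interpolation* we mean the following consequence of the three-lines theorem [11]. If $X$ is a bounded operator between Hilbert spaces and $\Sigma,\Sigma'$ are positive definite matrices or identity operators, then $\log\|\Sigma^sX\Sigma'^{\,t}\|$ is convex in $(s,t)$.

**Lemma 2.2.** *Let $P\succ0$ solve $\mathcal L_j(P)+BB^T=0$. Put $\bar A=P^{-1/2}A_jP^{1/2}$, $\bar N_i=P^{-1/2}N_{ij}P^{1/2}$ and $\bar B=P^{-1/2}B$. Then $\|\bar A\|$, $\|\bar N_i\|^2$ and $\|\bar B\|^2$ are at most $2n\|A_j\|$.*

*Proof.* The matrix $-(\bar A+\bar A^T)=\sum_i\bar N_i\bar N_i^T+\bar B\bar B^T$ is positive semidefinite with trace $-2\operatorname{tr}A_j\le2n\|A_j\|$. This bounds $\bar N_i$ and $\bar B$. It also gives
$$
\|\bar A\|_F^2=\tfrac12\|\bar A+\bar A^T\|_F^2-\operatorname{tr}A_j^2\le3n^2\|A_j\|^2.\qquad\square
$$

## 3. An a priori error bound for two modes

In this section the system lies in $\mathcal C_2(\alpha,\nu)$ and $\{i,j\}=\{1,2\}$. The input controls the state in the norm of index $\gamma=0$, and the norm of index $\gamma=1$ controls the output. We show that a switch raises the index by little more than $1/z$. What remains of the interval $[0,1]$ becomes the exponent of $\tau$.

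### 3.1. Comparing the Gramians of the two modes

**Proposition 3.1.** *Let $1<\zeta<z$ and $c_\zeta=4\alpha/\big(4\alpha-(\zeta-1)(\zeta+4\nu)\big)$. For all $x_0\in\mathbb R^n$,*
$$
x_0^TQ_ix_0\le(x_0^TQ_jx_0)^{1-1/\zeta}\,(c_\zeta\|x_0\|^2)^{1/\zeta}.
$$

*Proof.* Put $N=N_{ij}$. Let $\mathsf w$ be a scalar Brownian motion, let $dx=A_jx\,dt+Nx\,d\mathsf w$ with $x(0)=x_0$, and let $Z_t=\exp(\mathsf w_t-t/2)$ be the Girsanov density. These processes have moments of all orders. By Itô's formula, $X_s=\mathbb E[Z^sxx^T]$ satisfies
$$
\dot X_s=(A_j+sN)X_s+X_s(A_j+sN)^T+NX_sN^T+\tfrac12s(s-1)X_s.
$$
The right-hand side is $\mathcal L_j(X_0)$ for $s=0$ and $\mathcal L_i(X_1)$ for $s=1$. Hence the numbers $I_s=\mathbb E\int_0^\infty Z_t^s\|Cx(t)\|^2dt$ satisfy $I_0=x_0^TQ_jx_0$ and $I_1=x_0^TQ_ix_0$.

Since $A_j+\zeta N=A_i+(\zeta-1)N$, condition (2.1) gives
$$
\frac{d}{dt}\operatorname{tr}X_\zeta\le\Big(-2\alpha+2\nu(\zeta-1)+\tfrac12\zeta(\zeta-1)\Big)\operatorname{tr}X_\zeta=-\frac{2\alpha}{c_\zeta}\operatorname{tr}X_\zeta .
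$$
Thus $I_\zeta\le c_\zeta\|x_0\|^2$. Hölder's inequality gives $I_1\le I_0^{1-1/\zeta}I_\zeta^{1/\zeta}$. $\square$

**Lemma 3.2 (Cost of a switch).** *Let $1/z<1/\zeta<\delta\le1$ and*
$$
\kappa=\mathrm e\,c_\zeta^{1/(2\zeta)}\big(1-\mathrm e^{-2(\delta-1/\zeta)}\big)^{-1/2}.
$$
*Then $\|x\|_{i,\gamma+\delta}\le\kappa\|x\|_{j,\gamma}$ for $0\le\gamma\le1-\delta$.*

*Proof.* Write $x=\sum_{k\ge0}x_k$, where $x_k$ keeps the balanced coordinates of mode $j$ whose singular values lie in $(\mathrm e^{-k-1},\mathrm e^{-k}]$. By Proposition 3.1,
$$
\|x_k\|_{i,1}\le c_\zeta^{1/(2\zeta)}\mathrm e^{-k(1-1/\zeta)}\|x_k\|_{j,0}\le \mathrm e\,c_\zeta^{1/(2\zeta)}\mathrm e^{-k(\delta-1/\zeta)}\|x_k\|_{j,1-\delta}.
$$
Summing with the Cauchy–Schwarz inequality proves the case $\gamma=1-\delta$, that is,
$$
\|\Sigma_i^{1/2}T_iT_j^{-1}\Sigma_j^{\delta-1/2}\|\le\kappa .
$$
The transposed system lies in the same class and is balanced by the matrices $T_j^{-T}$. Apply the last estimate to it, with $i$ and $j$ exchanged, and transpose. This gives $\|\Sigma_i^{\delta-1/2}T_iT_j^{-1}\Sigma_j^{1/2}\|\le\kappa$, which is the case $\gamma=0$. The remaining cases follow by interpolation. $\square$

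### 3.2. Accuracy of PBR

Consider a time interval on which mode $j$ is active. The full model defines four maps:

- $S$, from the initial state to the final state;
- $R$, from the input to the final state;
- $O$, from the initial state to the output;
- $G$, from the input to the output.

Let $\hat S,\hat R,\hat O,\hat G$ be the corresponding maps of the ROM, including the initial projection $\Pi_j$. A subscript $\gamma$ refers to the norm $\|\cdot\|_{j,\gamma}$.

**Lemma 3.3.** *The norms $\|S\|_{\gamma\to\gamma}$, $\|R\|_{L_2\to0}$ and $\|O\|_{1\to L_2}$ are at most $1$, and the same holds for the ROM. For $0\le\gamma\le\gamma'\le1$,*
$$
\|S-\hat S\|_{\gamma\to\gamma'}\le2\tau^{\gamma'-\gamma},\quad \|R-\hat R\|_{L_2\to\gamma'}\le2\tau^{\gamma'},\quad \|O-\hat O\|_{\gamma\to L_2}\le2\tau^{1-\gamma},\quad\|G-\hat G\|\le2\tau .
$$

*Proof.* In this proof, $(A,B,C)$ denotes mode $j$ in balanced coordinates. By (1.2),
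$$
A\Sigma+\Sigma A^T+BB^T\preceq0,\qquad A^T\Sigma+\Sigma A+C^TC\preceq0,
$$
and every truncation inherits these inequalities. They imply $\frac d{dt}\|x\|_0^2\le\|u\|^2$ and, for $u=0$, $\frac d{dt}\|x\|_1^2\le-\|y\|^2$. With interpolation, this proves the first claim.

Suppose first that $\Sigma=\Sigma'\oplus\sigma I$ and that the second block is removed. Let $x=(x_1,x_2)$ be the full state and $\tilde x$ the reduced state, with $\tilde x=x_1$ initially. Put $x_\pm=(x_1\pm\tilde x,x_2)$ and $\varrho=(0,A_{21}\tilde x+B_2u)$. Then
$$
\dot x_-=Ax_-+\varrho,\qquad \dot x_+=Ax_++2Bu-\varrho .
$$
In the derivative of $\|x_-\|_1^2+\sigma^2\|x_+\|_0^2$ the terms containing $\varrho$ cancel, so this derivative is at most $4\sigma^2\|u\|^2-\|y-\hat y\|^2$. The initial value is at most $4\sigma^2\|x_{\rm in}\|_0^2$.

Removing one distinct singular value at a time and using the triangle inequality, we obtain
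$$
\|x_{\rm end}-\hat x_{\rm end}\|_1^2+\|y-\hat y\|_{L_2}^2\le4\tau^2\big(\|x_{\rm in}\|_0^2+\|u\|_{L_2}^2\big).
$$
This gives the four estimates for $(\gamma,\gamma')=(0,1)$. By the first claim, $\|S-\hat S\|_{0\to0}$, $\|S-\hat S\|_{1\to1}$, $\|R-\hat R\|_{L_2\to0}$ and $\|O-\hat O\|_{1\to L_2}$ are at most $2$. Interpolation completes the proof. $\square$

**Theorem 3.4 (A priori bound).** *Consider a system in $\mathcal C_2(\alpha,\nu)$ and a signal $q$ with $K$ switches. If $\delta,\kappa$ are as in Lemma 3.2 and $K\delta\le1$, then*
$$
\mathcal E_q\le2\sum_{l=0}^K(l+1)\,\kappa^l\,\tau^{1-l\delta}. \tag{3.1}
$$
*In particular, if $K<z$, then $\mathcal W_q(\varepsilon)=O\big(\varepsilon^{1-K/z}\log^K(1/\varepsilon)\big)$ as $\varepsilon\to0$, with a constant depending only on $\alpha,\nu,K$.*

*Proof.* Split input and output according to the $K+1$ intervals on which $q$ is constant. The diagonal blocks of the error operator have norm at most $2\tau$.

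For $l\ge1$, the block of the full model from interval $k$ to interval $k+l$ is $O_{k+l}S_{k+l-1}\cdots S_{k+1}R_k$. Its difference from the reduced block telescopes into $l+1$ products. Each product has one difference factor, in some interval $k+m$ with $0\le m\le l$.

Assign the index $m\delta$ to the state entering that interval and the index $1-(l-m)\delta$ to the state leaving it. Each of the $l$ switches contributes $\kappa$, by Lemma 3.2. By Lemma 3.3, the difference factor contributes $2\tau^{1-l\delta}$ and all other factors are contractions. The norm of a block subdiagonal is the largest norm of its blocks, so (3.1) follows.

For the last claim, take $h=1/\log(1/\varepsilon)$, $1/\zeta=1/z+h$ and $\delta=1/z+2h$. Then $\kappa=O(1/h)$ and $\tau^{1-l\delta}\le \mathrm e^{2K}\varepsilon^{1-K/z}$ for small $\varepsilon$. $\square$

**Remark 3.5.** Multiplying the $N_{ij}$ in the GLEs by a fixed $s>0$ preserves the ranges of the Gramians [1, Rem. 3.2], but it changes the exponent. It amounts to applying the unscaled method to the time-rescaled system $(s^2A_j,sB_j,sC_j)$. If $\alpha$ is the margin of the scaled operators, (1.4) becomes $(z-1)(z+4s^2\nu)=4s^2\alpha$. Thus $z\to1$ as $s\to0$.

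## 4. Optimality of the bound and loss of stability

### 4.1. The lower bound

**Theorem 4.1 (Lower bound).** *Let $\alpha>0$ and $\nu\ge0$. Put $\theta=1/z$ if $M=2$, and fix any $\theta\in(0,1)$ if $M\ge3$. Let $q$ take values in $\{1,2\}$ and have exactly $K\ge0$ switches, and let $t_*>0$.*

*There is a constant $c$ such that, for every sufficiently small $\varepsilon$, some system in $\mathcal C_M(\alpha,\nu)$ has the following properties.*

1. *It has $n=\Theta(\log^4(1/\varepsilon))$ states and $O(\log(1/\varepsilon))$ inputs and outputs. The order $r=n-1$ is admissible and gives $\tau\le\varepsilon$.*
2. *The ROM of this order satisfies $\mathcal E_q\ge\varepsilon^{1-K\theta}\log^{-c}(1/\varepsilon)$.*
3. *If modes $1$ and $2$ alternate every $t_*$ time units, the unforced ROM has an exponentially growing solution.*

Combining this with Theorem 3.4 gives the worst-case error. For its last part, take $\theta$ close to $1$.

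**Corollary 4.2.** *Let $q$ take values in $\{1,2\}$ and have exactly $K$ switches.*

1. *If $M=2$ and $K<z$, then $\mathcal W_q(\varepsilon)$ equals $\varepsilon^{1-K/z}$ up to powers of $\log(1/\varepsilon)$ as $\varepsilon\to0$.*
2. *If $M=2$ and $K>z$, then $\mathcal W_q(\varepsilon)=\infty$ for all $\varepsilon>0$.*
3. *Let $M\ge3$. If $K=1$, then $\mathcal W_q(\varepsilon)/\varepsilon^s\to\infty$ as $\varepsilon\to0$ for every $s>0$. If $K\ge2$, then $\mathcal W_q(\varepsilon)=\infty$ for all $\varepsilon>0$.*

The examples use a building block in which a scalar source feeds a scalar sink through a transport line of length $L$. As measured by the Gramians, the line attenuates by $\sigma$ in mode $1$ and by $\sigma^{1-\theta}$ in mode $2$.

**Lemma 4.3 (Building block).** *Let $\theta$ be as in Theorem 4.1. There is $\lambda_1>0$ such that the following holds for all large integers $L$, with $\sigma=\mathrm e^{-\lambda_1L/2}$ and $a=\alpha+1/L$. There are matrices $A_1,\dots,A_M,B,C$, with $A_j=A_1$ for $j\ge3$, and orthonormal vectors $e,f$ such that:*

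- *(a) Condition (2.1) holds and $\|A_j\|,\|B\|,\|C\|\lesssim1$. The dimension is $\Theta(L^4)$, and $B$ and $C^T$ have $O(L)$ columns.*
- *(b) $e^TA_j=-ae^T$ and $A_jf=-af$. Moreover, $\sigma f$ is a column of $B$ and $\sigma e^T$ is a row of $C$.*
- *(c) The solutions of (1.2) are positive definite, $\|P_j^{-1/2}Q_j^{-1/2}\|\lesssim1/\sigma$, and $Q_1\lesssim Q_2\lesssim\sigma^{-2\theta}Q_1$.*
- *(d) $\|P_j^{-1/2}f\|=\|Q_j^{-1/2}e\|=:\psi_j$, where $\psi_1\approx\sigma^{-1}$ and $\psi_2\approx\sigma^{\theta-1}$.*

*Proof.* See Appendix A. $\square$

### 4.2. Coupling two building blocks

Put $\rho=\psi_1/\psi_2\approx\sigma^{-\theta}$, which grows exponentially in $L$, and put $\Lambda=L^{c_0}$. None of the exponents hidden in $\lesssim$ or $\mathcal O$ below depends on $c_0$. We therefore fix $c_0$ so large that all the finitely many terms $\mathcal O(1/\Lambda)$ tend to zero.

Take two copies of the block, with modes $1$ and $2$ exchanged in the second:
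$$
\mathbf A_1=A_1\oplus A_2,\qquad \mathbf A_2=A_2\oplus A_1,\qquad \mathbf A_j=A_1\oplus A_1\quad(j\ge3).
$$
Form $\mathbf P_j$, $\mathbf Q_j$ and $\Psi_j\in\mathbb R^{2\times2}$ from $P_j$, $Q_j$ and $\psi_j$ by the same pattern. With the two-column matrices $E=e\oplus e$ and $F=f\oplus f$, define
$$
\Gamma=\frac{\Lambda}{\sigma\psi_1^2}\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad U=I-F\Gamma E^T,\qquad \mathbf B=U(B\oplus B),\qquad \mathbf C=C\oplus C .
$$
Since $E^TF=0$, we have $U^{-1}=I+F\Gamma E^T$ and $UF=F$. By (b), $U$ commutes with every $\mathbf A_j$. The GLEs with data $\mathbf B,\mathbf C$ therefore have the solutions $U\mathbf P_jU^T$ and $\mathbf Q_j$.

As $\|\Gamma\|\lesssim\Lambda\sigma^{1-\theta}\to0$, we have $\|\mathbf B\|,\|\mathbf C\|\lesssim1$. Giving every mode the input matrix $L^{-c}\mathbf B$ and the output matrix $L^{-c}\mathbf C$, for a large fixed $c$, yields a system in $\mathcal C_M(\alpha,\nu)$. This normalization leaves the projectors unchanged. It decreases singular values and errors by factors $\approx1$, so we omit it from the calculations.

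By (d), the matrices $E_j=\mathbf Q_j^{-1/2}E\Psi_j^{-1}$ and $F_j=\mathbf P_j^{-1/2}F\Psi_j^{-1}$ have orthonormal columns. The matrices $\Gamma_j=(\sigma/\Lambda)\Psi_j\Gamma\Psi_j$ are
$$
\Gamma_1=\begin{bmatrix}1&1\\1&\rho^{-2}\end{bmatrix},\qquad \Gamma_2=\begin{bmatrix}\rho^{-2}&1\\1&1\end{bmatrix},\qquad \Gamma_j=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}\quad(j\ge3).
$$
The dominant unit eigenvectors of $\Gamma_1$ and $\Gamma_2$ are $c_1=(\cos\vartheta,\sin\vartheta)^T$ and $c_2=(\sin\vartheta,\cos\vartheta)^T$, where $\tan\vartheta\to(\sqrt5-1)/2$.

**Lemma 4.4 (The discarded state).** *The order $n-1$ is admissible and gives $\tau\le\sigma$. For $j=1,2$ there are unit vectors $v_j$ with*
$$
\mathbf Q_j^{1/2}\Pi_j\mathbf Q_j^{-1/2}=I-v_jv_j^T,\qquad v_j=E_jc_j+\mathcal O(1/\Lambda).
$$
*Moreover, $\chi:=\sigma v_1^T\mathbf Q_1^{1/2}F\iota_1\approx\sigma/\Lambda$.*

*Proof.* The $\sigma_k(j)$ are the singular values of $H_j=\mathbf Q_j^{1/2}U\mathbf P_j^{1/2}$. By (c),
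$$
\frac\sigma\Lambda H_j^{-1}=\frac\sigma\Lambda\mathbf P_j^{-1/2}\mathbf Q_j^{-1/2}+F_j\Gamma_jE_j^T=F_j\Gamma_jE_j^T+\mathcal O(1/\Lambda).
$$
The two singular values of each $\Gamma_j$ differ by at least $1$. Under such a gap, a perturbation of norm $t\le1/4$ moves the singular values by at most $t$ and the dominant singular vectors by $O(t)$, by the theorems of Weyl and Wedin [12].

Hence $\sigma_n(j)$ is simple and at most $2\sigma/\Lambda$. For $j=1,2$ we also have $\sigma_n(j)\approx\sigma/\Lambda$. The associated left and right singular vectors of $H_j$ are $v_j=E_jc_j+\mathcal O(1/\Lambda)$ and $v_j'=F_jc_j+\mathcal O(1/\Lambda)$.

Conjugation by $\mathbf Q_j^{1/2}$ turns the product of the Gramians into $H_jH_j^T$. This gives the formula for $\Pi_j$. Finally, $\mathbf Q_1^{1/2}F\iota_1=\psi_1H_1F_1\iota_1$, so
$$
\chi=\sigma\psi_1\sigma_n(1)\,v_1'^TF_1\iota_1=\sigma\psi_1\sigma_n(1)\big(\cos\vartheta+\mathcal O(1/\Lambda)\big).\qquad\square
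$$

### 4.3. Proof of Theorem 4.1

Let $L$ be the least integer with $\sigma\le\varepsilon$. Property 1 follows from Lemmas 4.3 and 4.4. By symmetry we may assume $q(0)=1$. Below, $\{i,j\}=\{1,2\}$, and times range over a bounded interval determined by $q$ and $t_*$.

*Step 1: the flow between switches.* In mode $j$, use the coordinates $\bar x=\mathbf Q_j^{1/2}x$ and $\bar x_r=\mathbf Q_j^{1/2}\hat x$. The matrix $\bar A_j=\mathbf Q_j^{1/2}\mathbf A_j\mathbf Q_j^{-1/2}$ satisfies $\bar A_j+\bar A_j^T\preceq0$ and $E_j^T\bar A_j=-aE_j^T$. Lemma 2.2, applied to the transposed system, gives $\|\bar A_j\|\lesssim1$.

With $\bar\Pi_j=I-v_jv_j^T$, the reduced flow is the contraction
$$
S_j(t)=\exp(t\bar\Pi_j\bar A_j\bar\Pi_j)\bar\Pi_j .
$$
Let $\tilde S_j(t)$ be the same expression with $E_jc_j$ in place of $v_j$. By Duhamel's formula, $S_j(t)=\tilde S_j(t)+\mathcal O(1/\Lambda)$. Since $E_jc_j$ is a left eigenvector of $\bar A_j$,
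$$
\tilde S_j(t)=\mathrm e^{t\bar A_j}(I-E_jc_jc_j^TE_j^T),\qquad E_j^T\tilde S_j(t)=\mathrm e^{-at}\pi_jE_j^T, \tag{4.1}
$$
where $\pi_j=I_2-c_jc_j^T$. Both off-diagonal entries of $\pi_j$ equal $-s_0$, where $s_0=\sin\vartheta\cos\vartheta\to1/\sqrt5$.

*Step 2: one switch.* The change of coordinates from mode $j$ to mode $i$ is $R_{ij}=\mathbf Q_i^{1/2}\mathbf Q_j^{-1/2}$. By (c), $\|R_{ij}\|\lesssim\rho$. Also,
$$
E_i^TR_{ij}=\Psi_i^{-1}\Psi_jE_j^T=(\rho\,\iota_j\iota_j^T+\rho^{-1}\iota_i\iota_i^T)E_j^T. \tag{4.2}
$$
For the unit vectors $w_j=E_j\iota_j$, equations (4.1) and (4.2) give
$$
w_i^TS_i(t)R_{ij}=\rho\big(-s_0\mathrm e^{-at}w_j^T+\mathcal O(1/\Lambda)\big),\qquad \|S_i(t)R_{ij}\|\lesssim\rho. \tag{4.3}
$$
Thus each switch amplifies this coordinate by a factor of order $\rho$. By (b), one output component in mode $j$ is $\sigma\iota_j^TE^Tx=\sigma\psi_1w_j^T\bar x$, and $\sigma\psi_1\approx1$.

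*Step 3: the first interval.* Apply a unit step on $[0,t_1]$ to the input belonging to the column $\sigma F\iota_1$, and no input afterwards. If $K=0$, take $t_1=1$. The full state stays in the range of $F$, so $E^Tx\equiv0$. On $[0,t_1]$,
$$
x(t)=\sigma\phi(t)F\iota_1,\qquad \phi(t)=(1-\mathrm e^{-at})/a,
$$
and therefore $v_1^T\bar x=\chi\phi$.

The difference $\bar x_r-\bar\Pi_1\bar x$ has derivative $\bar\Pi_1\bar A_1(\bar x_r-\bar\Pi_1\bar x)-\chi\phi\,\bar\Pi_1\bar A_1v_1$. Hence $\bar x_r=\bar x-\chi d$ on $[0,t_1)$, where
$$
d(t)=\phi(t)v_1+\int_0^tS_1(t-s)\bar A_1v_1\,\phi(s)\,ds .
$$
We have $\|d(t)\|\lesssim1$. Since $E_1^T\tilde S_1(t)\bar A_1E_1c_1=-a\mathrm e^{-at}\pi_1c_1=0$,
$$
w_1^Td(t)=\phi(t)\cos\vartheta+\mathcal O(1/\Lambda). \tag{4.4}
$$

*Step 4: the output error.* If $K=0$, then (4.4) on $[1/2,1]$ gives $\mathcal E_q\gtrsim\chi$.

Let $K\ge1$, and propagate the two terms of $\bar x_r(t_1^-)=\bar x(t_1^-)-\chi d(t_1)$ separately. The vector $R_{21}\bar x(t_1^-)=\sigma\phi(t_1)\mathbf Q_2^{1/2}F\iota_1$ is $\mathcal O(\sigma)$, because $\|\mathbf Q_2\|\lesssim1$ by (a). After $K$ switches, the first term therefore contributes
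$$
\mathcal O(\sigma\rho^{K-1})=\chi\rho^K\,\mathcal O(\Lambda/\rho),
$$
and $\Lambda/\rho\le1/\Lambda$ for large $L$. To the second term, apply (4.3) $K$ times and then (4.4). For $t\in[t_K,t_K+1]$ this gives
$$
w_{q(t)}^T\bar x_r(t)=-\chi\rho^K\Big((-s_0)^K\mathrm e^{-a(t-t_1)}\phi(t_1)\cos\vartheta+\mathcal O(1/\Lambda)\Big).
$$
The corresponding output of the full model is zero. In both cases, $\mathcal E_q\gtrsim\chi\rho^K\approx\sigma^{1-K\theta}/\Lambda$, which is property 2.

*Step 5: instability.* The monodromy matrix of the ROM is $\Phi=R_{12}S_2(t_*)R_{21}S_1(t_*)$. Replacing $S_j$ by $\tilde S_j$ gives a matrix $\tilde\Phi=\Phi+\mathcal O(\rho^2/\Lambda)$.

By (4.1) and (4.2), $\tilde\Phi$ leaves $\ker E_1^T$ invariant. There it coincides with the monodromy of the full model, so its eigenvalues on this subspace lie in the unit disc. On the quotient it acts as
$$
\mathrm e^{-2at_*}\Psi_1^{-1}\Psi_2\,\pi_2\,\Psi_2^{-1}\Psi_1\,\pi_1,
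$$
whose trace is $\mathrm e^{-2at_*}s_0^2\rho^2+O(1)$. Since $n\lesssim1$,
$$
\operatorname{tr}\Phi=\rho^2\big(\mathrm e^{-2at_*}s_0^2+\mathcal O(1/\Lambda)\big)>n
$$
for large $L$. Hence $\Phi$ has an eigenvalue outside the closed unit disc. $\square$

**Remark 4.5.** The stability test in [1, Sec. 4.2] seeks a common Lyapunov matrix for the reduced modes $W_j^TA_jV_j$. The unstable two-mode examples pass it. Exchanging the two blocks exchanges the modes, so the balanced bases can be chosen to make the two reduced matrices equal. This matrix is Hurwitz: the Gramians are ordinary Gramians for enlarged input and output matrices, and balanced truncation at a singular value gap preserves stability [13]. A sufficient test must also involve the transitions $W_i^TV_j$.

## 5. Conclusions and perspectives

For two-mode systems in $\mathcal C_2(\alpha,\nu)$, each switch costs PBR a factor $\tau^{-1/z}$ in the worst case, up to logarithms, as long as $K<z$. For $K>z$, and already for two switches when $M\ge3$, the jump terms of [1] cannot be replaced by any function of $\tau,\alpha,\nu$ and $q$. This happens with exact Gramians and arbitrarily slow switching.

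These are worst-case statements and do not contradict the good accuracy observed in [1, 8]. Three questions remain open. We do not determine whether $\mathcal W_q(\varepsilon)$ tends to zero when $M=2$ and $K=z$, or when $M\ge3$ and $K=1$. Nor do we determine the exponent when $\|A_j\|$ or the number of inputs is bounded, since both grow polylogarithmically in the examples.

## Appendix A. Proof of Lemma 4.3

### A.1. A transport line with Toeplitz Gramians

If $M=2$, put $\lambda_1=z$ and $\lambda_2=z-1$. If $M\ge3$, put $\lambda_2=2\alpha$ and $\lambda_1=2\alpha+(M-2)\omega^2$, where $\omega>0$ is chosen so that $\lambda_2/\lambda_1=1-\theta$. In both cases the numbers $\eta_j=\mathrm e^{-\lambda_jL/2}$ are $\eta_1=\sigma$ and $\eta_2=\sigma^{1-\theta}$. Fix $\mu\in(0,\lambda_2]$ such that $\lambda_1/\mu$ is an integer, and put $\ell=(1+\lambda_1/\mu)L$.

Let $\mathcal X$ be the space of $\ell$-periodic trigonometric polynomials of degree at most $L^4$. They are real-valued if $M=2$ and complex-valued if $M\ge3$. We regard $\mathcal X$ as a real Euclidean space with inner product $\operatorname{Re}\int_0^\ell x\bar y\,d\xi$. Then $D=d/d\xi$ is skew-symmetric, and so is multiplication by $\mathrm i$ in the complex case.

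For a real periodic distribution $p$, define the Toeplitz operator $\mathcal T(p)$ on $\mathcal X$ by $\langle\mathcal T(p)x,y\rangle=\operatorname{Re}\int p\,x\bar y$, the integral being over one period. The map $\mathcal T$ preserves order. Integration by parts gives
$$
D\mathcal T(p)-\mathcal T(p)D=\mathcal T(p'). \tag{A.1}
$$

Define $A_2^\circ=A_1^\circ+N^\circ$ and $A_j^\circ=A_1^\circ$ for $j\ge3$, where
$$
\begin{aligned}
M=2:&\quad A_1^\circ=\tfrac12D^2-(\nu-\tfrac12)D-(\alpha+\nu+\tfrac12\nu^2)I, & N^\circ&=\nu I-D,\\
M\ge3:&\quad A_1^\circ=-D-\big(\alpha+\tfrac12(M-1)\omega^2\big)I, & N^\circ&=\mathrm i\omega I .
\end{aligned}
$$
Modes $j\ge3$ repeat mode $1$, so it suffices to consider $j=1,2$. By (A.1), the GLE operators of the line satisfy $\mathcal L_j^\circ(\mathcal T(p))=\mathcal T(\mathcal D_jp)$ for scalar differential operators $\mathcal D_j$.

For $M=2$, these are
$$
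\mathcal D_1p=\tfrac12p''-(2\nu-\tfrac12)p'-2(\alpha+\nu)p,\qquad \mathcal D_2p=\tfrac12p''-(2\nu+\tfrac12)p'-2\alpha p .
$$
By (1.4), the characteristic roots are $-z$ and $z-1+4\nu$ for $\mathcal D_1$, and $-(z-1)$ and $z+4\nu$ for $\mathcal D_2$. For $M\ge3$, we have $\mathcal D_jp=-p'-\lambda_jp$.

In both cases $\mathcal L_j^\circ(I)\preceq-2\alpha I$. The decaying fundamental solution $G_j$ of $-\mathcal D_j$ on $\mathbb R$ is nonnegative. It is a positive multiple of $\mathrm e^{-\lambda_j\xi}$ for $\xi>0$ and is $O(\mathrm e^{\mu\xi})$ for $\xi<0$. The fundamental solution $\tilde G_j$ of $2/L-\mathcal D_j$ has the same properties, with uniform constants and with $\lambda_j$ increased by $O(1/L)$.

### A.2. Weights

Let $\beta$ be the $\ell$-periodic function equal to $\mathrm e^{-\lambda_1\xi}$ on $[0,L]$ and to $\mathrm e^{\mu(\xi-\ell)}$ on $[L,\ell]$. Then
$$
\sigma^2\le\beta\le1,\qquad -\lambda_1\le(\log\beta)'\le\mu,\qquad \beta(\xi)\beta(L-\xi)=\sigma^2. \tag{A.2}
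$$
Put $\beta_j(\xi)=\max_{t\ge0}\mathrm e^{-\lambda_jt}\beta(\xi-t)$. The function $\log\beta_j$ is Lipschitz with constant $\lambda_1$. Treating $t\le L$ and $t\ge L$ separately in (A.2) gives
$$
\beta=\beta_1\le\beta_2\le\sigma^{-2\theta}\beta,\qquad \beta_j(L)=\eta_j^2. \tag{A.3}
$$

Choose $B^\circ$, with at most $2\ell$ columns, such that $B^\circ B^{\circ T}=\mathcal T\big(\sum_{k\in\mathbb Z}\beta(k)\delta_k\big)$, where $\delta_k$ is the Dirac mass at $k$. Define
$$
p_j=\sum_{k\in\mathbb Z}\beta(k)G_j(\cdot-k),\qquad \tilde p_j=\sum_{k\in\mathbb Z}\beta(k)\tilde G_j(\cdot-k).
$$
Then $\mathcal T(p_j)$ is the reachability Gramian of the line. Likewise, $\mathcal T(\tilde p_j)$ is the Gramian after all modes are shifted by $-I/L$.

By (A.2) and the definition of $\beta_j$, each summand at $\xi$ is $O(\beta_j(\xi))$. By periodicity of $\beta$, this bound improves geometrically with each full period between $k$ and $\xi$. Conversely, the maximum defining $\beta_j(\xi)$ is attained at some $t<\ell$. The summand with $t<\xi-k\le t+1$ is at least a constant times $\beta_j(\xi)$, also for $\tilde G_j$, since $\ell/L$ is fixed. Hence
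$$
p_j\approx\tilde p_j\approx\beta_j. \tag{A.4}
$$

Define $g,h\in\mathcal X$ by $g(\xi)=\cos^{2L^4}(\pi\xi/\ell)$ and $h(\xi)=g(L-\xi)$, and put $\tilde h=(N^{\circ T})^2h$. We claim that
$$
gg^T\lesssim\mathcal T(\beta),\qquad h^T\mathcal T(\beta_j)h\lesssim\eta_j^2\lesssim\tilde h^T\mathcal T(\beta_j)\tilde h. \tag{A.5}
$$
At distance at least $1$ from $\ell\mathbb Z$, we have $g\le\exp(-\pi^2L^4/\ell^2)\le\sigma$. Thus $g^2\lesssim\beta$, and the Cauchy–Schwarz inequality gives $gg^T\preceq\ell\,\mathcal T(g^2)\lesssim\mathcal T(\beta)$. The same localization, together with (A.3), gives the second estimate.

For the third, $\tilde h(L)$ equals $\nu^2-2\pi^2L^4/\ell^2$ if $M=2$ and $-\omega^2$ if $M\ge3$. Bernstein's inequality gives $\|\tilde h'\|_\infty\lesssim1$. Hence $|\tilde h|\gtrsim1$ on a subinterval of $[L-1,L+1]$ of length $\gtrsim1$, and there $\beta_j\approx\eta_j^2$.

### A.3. Adding the source and the sink

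On $\mathbb R\oplus\mathcal X\oplus\mathbb R$, let $e$ and $f$ be the unit vectors of the first and last summands. Let $J$ be the symmetric orthogonal map that exchanges $e$ and $f$ and sends $x\in\mathcal X$ to $\overline{x(L-\cdot)}$. Put $\Delta=ge^T+fh^T$ and
$$
A_j=\big((-\alpha)\oplus A_j^\circ\oplus(-\alpha)\big)-\tfrac1LI+b\Delta,\qquad B=1\oplus B^\circ\oplus\sigma,\qquad C=B^TJ .
$$
To choose $b$, set $X_j=1\oplus\mathcal T(p_j)\oplus\eta_j^2$. By (A.4) and (A.5), $\|X_j^{-1/2}\Delta X_j^{1/2}\|\lesssim1$, and clearly $\|\Delta\|\lesssim1$. Let $b$ be a fixed negative power of $L$ such that $b$ times each of these norms is at most $1/L$.

We have $JA_jJ=A_j^T$. Hence $\mathcal L_j^*(I)=J\mathcal L_j(I)J$ and $Q_j=JP_jJ$. Properties (a) and (b) now follow from the definitions. The main point is the two-sided estimate
$$
P_j\approx Y_j:=1\oplus\mathcal T(\beta_j)\oplus\eta_j^2. \tag{A.6}
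$$

*Upper bound.* By the choice of $b$,
$$
\mathcal L_j(X_j)=-\big(2\alpha\oplus B^\circ B^{\circ T}\oplus2\alpha\eta_j^2\big)-\tfrac2LX_j+b(\Delta X_j+X_j\Delta^T)\preceq-\min(1,2\alpha)BB^T .
$$
Since $-\mathcal L_j^{-1}$ preserves order, $P_j\lesssim X_j\approx Y_j$.

*Definiteness.* Let $P_j'\preceq P_j$ be the Gramian generated by the inputs $B^\circ$ alone. The $A_j$ are block lower triangular and the $N_{ij}$ are block diagonal. Therefore the compression of $P_j'$ to the source and the line is $0\oplus\mathcal T(\tilde p_j)$.

If $P_jx=0$, testing the GLE with $x$ gives $B^Tx=0$, so $x\in\mathcal X$. Then $0=x^TP_jx\ge x^T\mathcal T(\tilde p_j)x$, and thus $x=0$.

*Lower bound.* Lemma 2.2 gives $ee^T\lesssim P_j$ and $\|P_j^{-1/2}A_iP_j^{1/2}\|\lesssim1$ for all $i$. Let $N=A_2-A_1=0\oplus N^\circ\oplus0$. Since $A_j^\circ$ commutes with $N^\circ$, and since $e^TN=0$ and $Nf=0$,
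$$
(A_jN-NA_j)N=b\,f\tilde h^T .
$$
Conjugating with $P_j^{1/2}$ gives $b\,\|P_j^{-1/2}f\|\,\|P_j^{1/2}\tilde h\|\lesssim1$. By (A.4) and (A.5),
$$
\tilde h^TP_j\tilde h\ge\tilde h^T\mathcal T(\tilde p_j)\tilde h\gtrsim\eta_j^2 .
$$
Therefore $\eta_j^2ff^T\lesssim P_j$. Finally, the upper bound gives $f^TP_j'f\lesssim\eta_j^2$, so
$$
0\oplus\mathcal T(\tilde p_j)\oplus0=(I-ff^T)P_j'(I-ff^T)\preceq2P_j'+2(f^TP_j'f)ff^T\lesssim P_j .
$$
Adding the three lower bounds proves (A.6).

Property (d) and the comparison of $Q_1$ with $Q_2$ follow from (A.3), (A.6) and $Q_j=JP_jJ$. The inequality $\langle x,y\rangle^2\le\int|x|^2/\beta\cdot\int\beta|y|^2$ shows that $\mathcal T(1/\beta)\succeq\mathcal T(\beta)^{-1}$. With (A.2), we obtain
$$
Q_j\gtrsim JY_1J=\sigma^2\oplus\sigma^2\mathcal T(1/\beta)\oplus1\succeq\sigma^2Y_1^{-1}\gtrsim\sigma^2P_j^{-1}.
$$
This is the remaining assertion of (c). $\square$

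**Remark A.1.** The examples can be chosen to satisfy [1, Assumption 3.1] without rescaling. That assumption requires $\|\mathcal A^{-1}\mathcal N\|<1$, where $\mathcal A=I\otimes\mathbf A_j+\mathbf A_j\otimes I$ and $\mathcal N=\sum_i(\mathbf A_i-\mathbf A_j)\otimes(\mathbf A_i-\mathbf A_j)$.

For $b=0$, the modes are normal and commute. By (2.1), each eigenvalue of $\mathcal A$ then exceeds the corresponding eigenvalue of $\mathcal N$ in modulus by at least $2\alpha$. Hence $1-\|\mathcal A^{-1}\mathcal N\|\gtrsim1$. The coupling changes $\mathcal A^{-1}\mathcal N$ by $\mathcal O(b)$, so it suffices to take $b$ to be a smaller fixed power of $L$.
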